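# A SHORT PROOF OF FIACCO'S LOCAL CONVERGENCE THEOREM FOR SEQUENTIAL UNCONSTRAINED METHODS

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The Convergence Theorem for the Mixed Method
3. Scope of the Proof and Comparison with Earlier Arguments

References

## 1. INTRODUCTION

The purpose of this note is to give a short direct proof of the main theorem of Fiacco's report [3, Theorem 2.1], with no loss of generality. The theorem concerns the problem

(M)  minimize $f(x)$ subject to $x\in G\equiv R\cap Q$,

where $x\in E^n$,

$$R\equiv\{x\mid g_i(x)\ge 0,\ i=1,\dots,m\},\qquad Q\equiv\{x\mid g_i(x)\ge 0,\ i=m+1,\dots,q\},$$

and $f,g_1,\dots,g_q$ are continuous. We write $X^o$ for the interior of a set $X$.

A mixed method minimizes a sequence of auxiliary functions that act as barriers for $R$ and as penalties for $Q$. Suppose that these functions have the four properties listed in Section 2, and that $G$ is the closure of $R^o\cap Q$. The theorem says that any compact isolated set of local minima with a common value $v^*$ is approached by unconstrained local minima of the auxiliary functions, whose values tend to $v^*$.

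The proof in [3] has two stages. A lemma first produces a compact neighborhood on which the given local minima are the only global ones. A second argument then treats convergence within that neighborhood. The same plan appears in the book of Fiacco and McCormick [4] and, for barrier methods, in the survey of Forsgren, Gill and Wright [5]. The second stage is now usually understood through the Γ-convergence, or epi-convergence, of De Giorgi and Franzoni [2], which Attouch and Wets [1] applied to optimization algorithms. Local versions of that theory are due to Robinson [7] and to Kohn and Sternberg [6]. They take the conclusion of the first stage, in one form or another, as a hypothesis.

We retain Fiacco's device of minimizing over a compact neighborhood. We also use the classical comparison of upper and lower limits found in [3] and in the theory of epi-convergence. The simplification comes from two elementary observations.

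First, an open set that certifies one local minimum also certifies every other feasible point in it with the same value. The first stage therefore needs no limiting argument. Second, if each minimizer is paired with its value, one chain of inequalities gives feasibility of the limit, optimality of the limit, and convergence of the values.

Section 2 contains the definitions, the theorem and its proof, which uses only elementary facts about compact sets. Section 3 records what the proof needs and compares it with the earlier arguments.

## 2. The Convergence Theorem for the Mixed Method

The following definitions are those of [3].

**Definition.** A point $a\in G$ is a *local minimum* of (M) if it minimizes $f$ over $G\cap W$ for some open set $W$ containing $a$. For a fixed number $v^*$, let $A$ be the set of local minima at which $f=v^*$.

**Definition.** A nonempty set $A^*\subset A$ is an *isolated set* of $A$ if there is a closed set $C$ with $A^*\subset C^o$ and $A\cap C=A^*$.

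**Defining Properties of $V(x,r,t)$.** The function $V$ is real-valued for $x\in R^o$, $r>0$, $t>0$. In (iii) and (iv), $(r_k,t_k)$ is any sequence of positive pairs tending to $(0,+\infty)$.

i) For fixed $r,t$, the function $V(\cdot,r,t)$ is continuous on $R^o$.

ii) For fixed $r,t$, if $x^k\in R^o$ and $x^k\to y\in R-R^o$, then $V(x^k,r,t)\to+\infty$.

iii) If $x^k\in R^o$ and $x^k\to y\in E^n$, then $\liminf_k V(x^k,r_k,t_k)$ equals $+\infty$ when $y\notin Q$, and is at least $f(y)$ when $y\in Q$.

iv) If $z\in R^o\cap Q$, then $V(z,r_k,t_k)\to f(z)$.

As usual for a barrier, we set $V=+\infty$ for $x\in R-R^o$.

**Theorem 2.1. Local Convergence of the Mixed Method [3].**

*Let the functions of (M) be continuous, and let $V$ satisfy (i)–(iv). Assume that $R^o\cap Q$ is nonempty with closure $G$, and that $A^*$ is a nonempty compact isolated set of $A$. Let $r_k,t_k>0$ with $(r_k,t_k)\to(0,+\infty)$, and write $V_k\equiv V(\cdot,r_k,t_k)$.*

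*Then there is a compact set $S$, with $A^*\subset S^o$, such that $A^*$ is the set of global minima of $f$ on $G\cap S$. Each $V_k$ attains its minimum on $R\cap S$, and for any choice of minimizers $x^k$:*

*(a) every limit point of the bounded sequence $\{x^k\}$ lies in $A^*$, and for all large $k$ the point $x^k$ lies in $R^o\cap S^o$ and is thus an unconstrained local minimum of $V_k$;*

*(b) $V_k(x^k)\to v^*$.*

**Proof.**

*Step 1. The set $S$.* Each point of $A^*$ has an open neighborhood, contained in $C$, on whose feasible points $f\ge v^*$. Let $N$ be the union of these neighborhoods. If $y\in G\cap N$ and $f(y)\le v^*$, then $f(y)=v^*$ and $y$ minimizes $f$ on $G\cap N$. Since $N$ is open, $y$ is a local minimum, so $y\in A\cap C=A^*$.

As $A^*$ is compact, there is a compact set $S\subset N$ with $A^*\subset S^o$. We then have

$$\{y\in G\cap S\mid f(y)\le v^*\}=A^*. \tag{2.1}$$

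In particular, $A^*$ is the set of global minima of $f$ on $G\cap S$.

*Step 2. The minimizers.* Fix $a\in A^*$. Since $a$ lies in $S^o$ and in the closure of $R^o\cap Q$, it lies in the closure of $Z\equiv R^o\cap Q\cap S$. By (i) and (ii), $V_k$ is a continuous map from $R$ to $(-\infty,+\infty]$, so it attains its minimum on the compact set $R\cap S$. Any minimizer $x^k$ satisfies

$$V_k(x^k)\le V_k(z)<+\infty\qquad\text{for all } z\in Z. \tag{2.2}$$

As $Z$ is nonempty, $x^k\in R^o$.

*Step 3. The limit.* Let $(y,c)$ be any limit point of the pairs $(x^k,V_k(x^k))$ in the compact space $(R\cap S)\times[-\infty,+\infty]$, and consider a subsequence converging to it. By (2.2) and (iv), $c\le f(z)$ for every $z\in Z$. Letting $z\to a$ gives $c\le v^*$. Property (iii) now gives $y\in Q$ and

$$f(y)\le c\le v^*.$$

By (2.1), $y\in A^*$. Hence $f(y)=v^*$, and so $c=v^*$.

Thus all limit points of the pairs lie in $A^*\times\{v^*\}$. By compactness, $\operatorname{dist}(x^k,A^*)\to0$ and $V_k(x^k)\to v^*$. Since $S^o$ is an open neighborhood of the compact set $A^*$, both (a) and (b) follow.

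Q.E.D.

The two corollaries drawn in [3] follow at once.

**Corollary 1. Global Minima.**

*Keep the hypotheses of Theorem 2.1 on (M), $V$ and $(r_k,t_k)$. If the set of global minima of (M) is nonempty and bounded, the conclusions hold with this set as $A^*$ and the optimal value as $v^*$.*

**Proof.** This set is closed and equals $A$, so we may take $C=E^n$. Q.E.D.

**Corollary 2. A Single Local Minimum.**

*Under the hypotheses of Theorem 2.1, if $A^*=\{x^*\}$, then $x^k\to x^*$.*

**Proof.** Step 3 gives $\operatorname{dist}(x^k,A^*)\to0$. Q.E.D.

## 3. Scope of the Proof and Comparison with Earlier Arguments

The cases $Q=E^n$ and $R=E^n$ give the interior and exterior convergence theorems [3, Theorems 3.1 and 3.2]. Three further facts can be read from the proof.

1. Steps 2 and 3 apply to every compact $S$ with $A^*\subset S^o$ that satisfies (2.1). This includes every set of the kind described in [3, Lemma 2.2]. For such a set, the minimum of $f$ on $G\cap S$ is attained and only points of $A^*$ attain it, which is (2.1).

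2. The assumption that $G$ is the closure of $R^o\cap Q$ is used only to place one point of $A^*$ in that closure. This weaker condition, familiar for barrier methods [4], [5], is therefore sufficient.

3. The only property of $R^o$ used is that it is an open subset of the closed set $R$. The proof is unchanged if $R^o$ is read throughout as $\{x\mid g_i(x)>0,\ i=1,\dots,m\}$.

We turn to the comparison. To obtain $S$, the proof in [3] builds a shrinking sequence of compact neighborhoods and minimizes $f$ on each. It then extracts a convergent subsequence and reaches a contradiction in two separate cases. Step 1 replaces all of this with a union of open sets, and does not even use the continuity of $f$.

The convergence argument in [3] needs two further contradictions, one for feasibility and one for optimality. It also needs two tolerances, and separate estimates of the lower and upper limits for part (b). Step 3 replaces these with the chain $f(y)\le c\le v^*$. The resulting proof has no lemmas and no argument by contradiction, and it passes to a subsequence once.

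One could instead appeal to the theorem that limit points of minimizers of epi-convergent functions minimize the limit function; see [8, Theorem 5.1(a)]. That route still requires Steps 1 and 2, since it supplies neither $S$ nor the minimizers. It also requires a verification of epi-convergence, which can fail after restriction to $S$.

For example, take $f(x)=x^2$, $R=\{x\mid x(x+1)\ge0\}$, $Q=E^1$, $A^*=\{0\}$ and $S=[-1,1]$. Then (2.1) holds. However, the functions $V_k$, set to $+\infty$ outside $R\cap S$, are infinite on a neighborhood of the feasible point $-1\in S$. They therefore do not epi-converge to the restricted objective. Step 3 avoids this issue, because it approximates only the single point $a$, and only after the limit in $k$ has been taken.
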